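# Deterministic MacKay–Neal Codes of Bounded Connectivity with Optimal Finite-Size Behaviour under Maximum-Likelihood Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct MacKay–Neal codes whose two matrices are produced deterministically in polynomial time and have bounded row and column weights. They can be encoded in linear time, and they exist for all large lengths and all rates bounded away from 0 and 1. On every binary-input memoryless symmetric channel, their maximum-likelihood block error probability exceeds the random-coding union bound by at most a prescribed inverse power of the length. They therefore saturate Shannon's bound at fixed connectivity. On such channels with finitely many outputs and capacity strictly between 0 and 1, at any fixed error probability, they carry only a bounded number of bits fewer than the best code of the same length. The proof is a contour expansion that uses only a spectral gap and a girth bound for the underlying graph. The matrices are irregular, the weights are very large constants, and no efficient decoder is claimed.

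## I. Introduction

Random codes are the standard against which error-correcting codes are measured. They reach Shannon's bound, and they approach it as quickly as possible when the length grows. We show that this performance needs neither randomness nor dense matrices.

An MN code [2] maps a Boolean message $\xi$ of length $N$ to the codeword

$$z_0=C_n^{-1}C_s\,\xi \pmod 2$$

of length $M$. The matrices $C_s$ and $C_n$ are sparse, with row weights $K$ and $L$. Murayama, Kabashima, Saad and Vicente [1] predicted by the replica method that random matrices of fixed weights can saturate Shannon's bound exactly. They also found numerically, for codes with $L=2$, that a fixed bidiagonal $C_n$ reduces the encoding cost to $O(M)$ with no visible loss. They suggested that deterministic matrices might be used successfully, and left the finite-size effects open. Our construction combines exact saturation, deterministic matrices, linear-time encoding and optimal finite-size corrections.

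We represent a binary-input memoryless symmetric (BMS) channel $W$ in the usual way. Flip rates $p_1,\dots,p_M\in[0,1/2]$ are drawn independently from one distribution and revealed to the receiver. The noise vector $\zeta$ then has the law

$$\mu(\zeta)=\prod_i p_i^{\zeta_i}(1-p_i)^{1-\zeta_i}.$$

The capacity is $1-h$, where $h=\mathbb E H_2(p_1)$. Logarithms are to base 2. Let $P_e$ be the block error probability of maximum-likelihood (ML) decoding, with ties broken uniformly. It is the same for every message. Our benchmark is the random-coding union bound [6], in the form

$$\mathrm{RCU}(M,N,W)=\mathbb E\min\bigl\{1,\;2^{N-M}\,\#\{\tau:\mu(\tau)\ge\mu(\zeta)\}\bigr\}.\tag{1}$$

**Theorem 1.** *Fix $0<\rho<1/2$ and $\alpha\ge1$. There are constants $L,M_0$ and a deterministic polynomial-time algorithm that, given $M\ge M_0$ and $\rho M\le N\le(1-\rho)M$, outputs an $M\times N$ matrix $C_s$ of rank $N$ and an invertible $M\times M$ matrix $C_n$ with the following properties.*

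1. *Every row of $C_s$ has at most two ones. Every column of $C_s$, and every row and column of $C_n$, has at most $L$ ones.*
2. *Encoding takes $O(M)$ binary additions.*
3. *For every BMS channel $W$,*
$$P_e\le \mathrm{RCU}(M,N,W)+M^{-\alpha}.\tag{2}$$
4. *The dual code is also an MN code with properties 1–3, with $M-N$ in place of $N$.*

In particular, $P_e=O(M^{-\alpha})$ at any fixed rate in this range below capacity, and the connectivity does not depend on the gap. Section V deduces the statement about finite-size corrections.

The closest earlier result is due to Kasai [3]. He proved that the random regular MN ensembles with $K=L=3$ achieve capacity on BMS channels under optimal decoding. He also proved that their spatially coupled versions do so, in bit error, under belief propagation [4]. Hsu and Anastasopoulos [5] had obtained capacity at bounded degree for a related random ensemble. These results concern random graphs and a fixed gap to capacity.

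Randomised linear-time encoders that imitate random linear codes were given by Druk and Ishai [7]; see [8] for their duals. Among deterministic constructions, expander codes [9] need degrees that grow as the gap closes. Polar codes with large kernels reach a gap $M^{-1/2+\epsilon}$ with efficient decoding [10], and Reed–Muller codes do so for bit errors on the erasure channel [11]. We know of no earlier deterministic family of bounded connectivity with a gap of the optimal order $M^{-1/2}$. Theorem 1 gives this order with the optimal constant.

Several ingredients are borrowed. Fixed local codes go back to Tanner [13]. The bidiagonal matrix of [1] is the accumulator of repeat–accumulate codes [14]. Our division of configurations into two phases and an intermediate region follows the analysis of first-order transitions on expanders by Helmuth, Jenssen and Perkins [15]. Appendix A uses the linear-independence argument of Zyablov and Pinsker [16], in a moment form similar to [17]. Appendix B uses edge switching in the manner of Erdős and Sachs [18].

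Section II defines the codes, and Section III writes their weight enumerator as a spin system. Section IV proves (2) by treating the phases of this system in turn. Section V derives the finite-size corrections. Section VI exhibits the matrices and the encoder. Three technical lemmas are proved in the appendices.

## II. Codes from chord diagrams

### A. Parameters

Define $\omega<1/2$ by $H_2(\omega)=\rho/4$, and put

$$\theta=\max\bigl\{(1-\rho^2/4)^{1/2},\,(1-\omega^2/2)^{\omega/2}\bigr\},\qquad \eta=\min\bigl\{\rho/4,\ \tfrac\omega2\log(1/\theta)\bigr\}.$$

These depend only on $\rho$. We take an integer $B$ large in terms of $\rho$ and $\alpha$, and then $M$ large in terms of $B$. All inequalities are meant in this order of limits.

Choose $d$ with $\log^{16}B\le d\le2\log^{16}B$ such that $d-1$ is a prime congruent to 1 modulo 4. Set

$$\ell=2\lceil\log^2B\rceil,\qquad q=\Bigl\lfloor \frac B{4\ell}\Bigr\rfloor,\qquad \varepsilon=2^{-(\log B)^{3/2}},\qquad \beta=d^{-1/4},\qquad \chi=\frac{d^{-7/8}}{32}.$$

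Note that $\varepsilon$ is smaller than any fixed inverse power of $B$, and that $B^{2/3}\ll\chi q\ll B$.

Let $r=1-N/M$. Divide the coordinates into $n=\lfloor M/B\rfloor$ *blocks* of lengths $B_v\in\{B,B+1\}$. Choose integers $m_v$ with $|m_v-rB_v|\le1$ and $\sum_vm_v=M-N$.

### B. The local matrices

Consider a length $b\in\{B,B+1\}$ and an integer $m$ with $\rho/2\le m/b\le1-\rho/2$. Put $\kappa_j=2^{-m}\binom bj$. Call the weight $j$, and any word of that weight, *heavy* if $\kappa_j\ge2^{\eta b}$, and *light* otherwise. Weights close to $b$ are thus light too.

Outside $[\omega b,(1-\omega)b]$ we have $\kappa_j\le2^{-\rho b/4}$. Hence

$$j\text{ heavy}\ \Rightarrow\ \omega b\le j\le(1-\omega)b,\qquad\qquad j\text{ light}\ \Rightarrow\ \kappa_j\theta^j\le2^{-\eta b}.\tag{3}$$

Mark $2q$ disjoint *segments* of length $\ell$, which cover at most half of the block. Let $\mathbf 1_1,\dots,\mathbf 1_{2q}$ be their indicator vectors and $U$ their span. Since $\ell$ is even, $U\subset U^\perp$. Write $\mathrm{odd}(y)$ for the number of segments on which $y$ has odd weight.

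Call a subspace $D$ of codimension $m$, with $U\subset D\subset U^\perp$, *good* if the following hold for all $x,u\in\mathbb F_2^b$ and all heavy $j$:

$$\sum_{y\in x+D,\ y\text{ light}}\theta^{|y|}\le(1+\varepsilon)\,\theta^{\mathrm{odd}(x)},\tag{4}$$

$$\Bigl|\sum_{y\in x+D,\ |y|=j}(-1)^{u\cdot y}\Bigr|\le(1+\varepsilon)\,\kappa_j\,\theta^{\mathrm{odd}(u)},\qquad \#\{y\in x+D:|y|=j\}\ge(1-\varepsilon)\kappa_j.\tag{5}$$

**Lemma 1.** *For each such $b,m$ there is a subspace $D$ such that $D$ is good and $D^\perp$ is good with $b-m$ in place of $m$.*

The proof is in Appendix A. Given a good $D$, choose an invertible matrix $T=\binom{A}{A'}$ such that

$$\ker A=D,\qquad \text{row } i \text{ of } A \text{ is }\mathbf 1_i,\qquad A'\mathbf 1_i=e_i\qquad(1\le i\le2q).\tag{6}$$

To do so, extend the $\mathbf 1_i$ to a basis of $D^\perp$ and use it as the rows of $A$. Extend them also to a basis of $D$, and let $A'$ be any linear map whose restriction to $D$ gives the coordinates in that basis.

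Block $v$ uses the matrix $T_v$ for $(b,m)=(B_v,m_v)$. Only finitely many pairs occur, so these matrices form a table independent of $M$. We suppress the dependence of $\kappa_j$ on the block.

### C. The diagram

Place $k$ red and $k$ blue *points* alternately on a circle. Draw $M-N$ red *chords*, each joining two red points, and $N$ blue chords, each joining two blue points.

Every chord is owned by one block. Block $v$ owns an ordered list of $m_v$ red chords and an ordered list of $B_v-m_v$ blue chords. The first $q_v$ chords in each list are *special*, where $q\le q_v\le2q$.

Let $\mathcal G$ be the graph whose nodes are the points, chords and blocks. Each point is joined to its two neighbours on the circle. Each chord is joined to its two endpoints and to its owner. We impose two conditions.

* **(D1)** The special chords of each colour form a $d$-regular graph on the points of that colour, with second largest eigenvalue at most $2\sqrt d$. In particular, $\sum_vq_v=dk/2$.
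* **(D2)** The graph $\mathcal G$ has maximum degree at most $B+1$ and girth at least $G=\lfloor\frac12\log_{B+1}M\rfloor$.

**Lemma 2.** *A diagram satisfying (D1) and (D2) can be constructed deterministically in polynomial time.*

The proof is in Appendix B.

We identify sets with their Boolean indicator vectors. For a set $s$ of points of one colour, let $\nabla s$ be the set of chords with exactly one endpoint in $s$. Let $\partial s$ be the set of points with exactly one circle neighbour in $s$. For a set $w$ of chords, let $\partial w$ be the set of points incident with an odd number of them.

A word $x=(x_v)$ assigns the bits $A_vx_v$ to the red chords of block $v$ and the bits $A'_vx_v$ to its blue chords. Call the resulting vectors $a$ and $a'$. The code is

$$\mathcal C=\{x:\ a=\nabla s\ \text{ and }\ \partial a'=\partial s\ \text{ for some set } s \text{ of red points}\}.\tag{7}$$

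For every $a'$ the set $\partial a'$ has even size, so $\partial s=\partial a'$ has exactly two solutions. They are complementary and give the same $\nabla s$. Thus $\mathcal C$ has dimension $N$.

If $a'$ is a single chord, $s$ consists of the red points on one side of it. So (7) says that each red chord carries the sum of the bits on the blue chords that cross it.

**Theorem 2.** *For any good subspaces, any local matrices satisfying (6), and any diagram satisfying (D1) and (D2), the code (7) satisfies (2) on every BMS channel.*

Sections III and IV prove this theorem.

## III. The code as a spin system

### A. The weight enumerator

The *profile* of $x$ is $\mathbf j=(|x_v|)_v$. For a set $s$ of red points and a set $t$ of blue points, define

$$\Psi_{v,j}(s,t)=\sum_{y:\ |y|=j,\ A_vy=(\nabla s)_v}(-1)^{(\nabla t)_v\cdot A_v'y},$$

where the subscript $v$ restricts a vector to the chords of block $v$.

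We impose the condition $\partial a'=\partial s$ by averaging over $t$, using $t\cdot\partial a'=\nabla t\cdot a'$. The number of codewords with profile $\mathbf j$ is then

$$\mathcal N(\mathbf j)=2^{k-1}\,\mathbb E_{s,t}\,(-1)^{t\cdot\partial s}\prod_v\Psi_{v,j_v}(s,t),\tag{8}$$

with $s$ and $t$ independent and uniform. We have $t\cdot\partial s=s\cdot\partial t$, and complementing either set leaves the summand unchanged. From each complementary pair of sets we select one of size at most $k/2$ and call it *reduced*.

Let $c_v(s)$ be the number of special chords of block $v$ in $\nabla s$. By (6), $A_vy=(\nabla s)_v$ implies $\mathrm{odd}(y)\ge c_v(s)$. Likewise, $\mathrm{odd}\bigl((A'_v)^{\mathsf T}(\nabla t)_v\bigr)\ge c_v(t)$. So (4) and (5) give

$$|\Psi_{v,j}(s,t)|\le\Psi_{v,j}(s,\emptyset),\qquad \sum_{j\text{ light}}\theta^j\,\Psi_{v,j}(s,\emptyset)\le(1+\varepsilon)\theta^{c_v(s)},\tag{9}$$

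and, for heavy $j$,

$$|\Psi_{v,j}(s,t)|\le(1+\varepsilon)\kappa_j\theta^{c_v(t)},\qquad|\Psi_{v,j}(s,\emptyset)-\kappa_j|\le\varepsilon\kappa_j.\tag{10}$$

Light blocks therefore act as ferromagnetic couplings on the red spins, and heavy blocks act in the same way on the blue spins. The next lemma, proved in Appendix C, bounds their effect.

**Lemma 3.** *Let $s$ denote a set of points of one colour.*

(a) *If $|s|\le k/2$, then $\sum_vc_v(s)\ge d|s|/3$.*

(b) *If a set $J$ of blocks owns a fraction $\phi$ of the special chords of each colour, then*
$$\mathbb E_s\prod_{v\in J}\theta^{c_v(s)}\le2^{-k(\sqrt\phi-4d^{-1/4})}.$$

(c) *If $|J|\le\beta n$, the same average is at most $2^{-8\chi q|J|}$.*

### B. Clusters

Call two nodes *near* if their distance in $\mathcal G$ is at most 8. The *clusters* of a set of points and blocks are its connected components under this relation. The set is *extended* if every cluster has at least $g=G/16$ elements. The empty set counts as extended.

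For a set $s$ of points, let $\mathcal B(s)$ be the set of blocks that own a chord with an endpoint in $s$.

**Lemma 4.** *Let $s$ be a set of points of one colour and $w$ a set of chords of the other colour, with $\partial w=\partial s$. Let $Y$ be the set of blocks outside $\mathcal B(s)$ that own a chord of $w$. Then $s\cup Y$ is extended.*

*Proof.* Take the two circle edges at each point of $s$, and the two endpoint edges at each chord of $w$. These form a subgraph of $\mathcal G$ with all degrees even. Hence each element of $s\cup w$ lies on a cycle of this subgraph, and every second node of such a cycle belongs to $s\cup w$.

Represent a point of $s$ by itself. Represent a chord of $w$ by its owner if the owner is in $Y$, and otherwise by a point of $s$ at distance 2 from the owner. Each node is within distance 3 of its representative, and every element of $s\cup Y$ is a representative. Consecutive representatives along a cycle are near, so they all lie in one cluster.

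By (D2), a path of length at most $G/2$ is a shortest path. The cycle therefore contains two nodes of $s\cup w$ at distance at least $G/2-2$. Their representatives are at distance at least $G/2-8$. The cluster thus has at least $1+(G/2-8)/8=g$ elements. ∎

For a set $J$ of blocks, let $J^+$ be the union of its clusters with at least $g$ elements, and let $J^-=J\setminus J^+$. Lemma 4 with $s=\emptyset$, together with the definition of nearness, gives the following.

* **(F)** The chords of either colour owned by $J^-$ form a forest. They share no endpoint with the chords owned by $J^+$.

There are at most $M$ points and blocks, and each is near at most $B^9$ others. So there are at most $M(\mathrm eB^9)^i$ connected sets of size $i$. Since $g\ge\log M/(33\log B)$, we obtain the Peierls bound

$$\sum_{X\ne\emptyset\text{ extended}}(2\varepsilon)^{|X|}\le\exp\Bigl(M\sum_{i\ge g}(2\mathrm eB^9\varepsilon)^i\Bigr)-1\le4M\varepsilon^{g/2}\le4M^{1-\sqrt{\log B}/66}\le M^{-2\alpha-2}.\tag{11}$$

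Both phases will lead to the same product. Put $\varepsilon_1=2^{-4\chi q}$. For a reduced set $s$ of either colour and any set $Y$ of blocks,

$$(\varepsilon+\varepsilon_1)^{|Y|}\prod_{v\in\mathcal B(s)}\bigl[(1+\varepsilon)\theta^{c_v(s)}+\varepsilon_1\bigr]\le(2\varepsilon)^{|s|+|Y|}.\tag{12}$$

Indeed, $c_v(s)\le2q$ gives $\varepsilon_1\le\varepsilon2^{-\chi c_v(s)}$, and $\theta\le2^{-\chi}$. Each bracket is therefore at most $(1+2\varepsilon)2^{-\chi c_v(s)}$. There are at most $B|s|$ brackets. Now use Lemma 3(a), together with $(1+2\varepsilon)^B\le2$ and $2^{-\chi d/3}\le\varepsilon$.

### C. The error probability

For a set $J$ of blocks, let $\mu_J$ be the corresponding factor of $\mu$, and let $m_J=\sum_{v\in J}m_v$.

The variable $\imath=-\log\mu(\zeta)$ is a sum of $M$ independent non-negative terms $\imath_i$, with mean $h$ and $\mathbb E2^{\imath_i}\le2$. By Bernstein's inequality, a sum of $l$ such terms differs from $hl$ by more than $yl$ with probability at most

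$$2\cdot2^{-cy^2l}\qquad(0<y\le1),\tag{13}$$

where $c>0$ is absolute. All estimates below are therefore uniform in $W$.

Given the flip rates, let $\Omega$ be the set of $\tau$ with $\#\{\tau':\mu(\tau')\ge\mu(\tau)\}\le2^{M-N}$. Then $|\Omega|\le2^{M-N}$.

We first restrict the channel. If $h>r+B^{-1/3}$, then (13) and the bound on $|\Omega|$ make $\Pr[\zeta\in\Omega]$ exponentially small in $M$. Since $\mathrm{RCU}\ge\Pr[\zeta\notin\Omega]$, inequality (2) is then trivial.

If $h<r-B^{-1/3}$, erase outputs independently so that $h$ rises to $r-B^{-1/3}$. This cannot decrease $P_e$. For the new channel, $\mathrm{RCU}\le\mathbb E\min\{1,2^{\imath-rM}\}$ is exponentially small. It therefore suffices to prove

$$P_e\le\mathrm{RCU}+O(M^{-\alpha-1})\qquad\text{when }|h-r|\le B^{-1/3}.$$

The capacity is now at least $\rho/2$. The Bhattacharyya parameter $Z=\mathbb E\,2\sqrt{p_1(1-p_1)}$ satisfies $(1-h)^2+Z^2\le1$ [20, Proposition 1], so $Z\le\theta$.

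Call a set $J$ of blocks *admissible* if it is extended or if $|J|\ge\beta n$. Put $\Xi=2^{3B^{2/3}}$. Call $\tau$ *typical* if

$$\Xi^{-|J|}\le2^{m_J}\mu_J(\tau)\le\Xi^{|J|}\qquad\text{for every admissible }J.\tag{14}$$

By (13), $\zeta$ violates (14) for a given $J$ with probability at most $2\cdot2^{-cB^{1/3}|J|}$. For extended $J$ we sum this using (11). For $|J|\ge\beta n$ we sum over at most $2^n$ sets, noting that $\beta B^{1/3}\gg1$. Thus $\zeta$ is typical except with probability $O(M^{-\alpha-1})$.

Consider the decoder that selects the most likely typical noise vector consistent with the received word. Its error probability is at least $P_e$. Let $\pi(x)$ be the probability of the event

$$\zeta\in\Omega,\qquad\zeta\text{ and }\zeta+x\text{ are typical},\qquad\mu(\zeta+x)\ge\mu(\zeta)\ge2^{N-M}M^{-\alpha-1}.\tag{15}$$

By symmetry within blocks, $\pi(x)$ depends only on the profile of $x$, and we also write $\pi(\mathbf j)$. The elements of $\Omega$ that violate the last inequality in (15) have total probability at most $M^{-\alpha-1}$. Hence

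$$P_e\le\Pr[\zeta\notin\Omega]+\sum_{x\in\mathcal C\setminus\{0\}}\pi(x)+O(M^{-\alpha-1}).$$

On the other hand, (1) gives $\Pr[\zeta\notin\Omega]+2^{N-M}\sum_{x\in\mathbb F_2^M}\pi(x)\le\mathrm{RCU}$. So Theorem 2 will follow from

$$\sum_{x\in\mathcal C\setminus\{0\}}\pi(x)\le2^{N-M}\sum_{x\in\mathbb F_2^M}\pi(x)+O(M^{-\alpha-1}).\tag{16}$$

We need two product bounds on $\pi$. Draw two noise vectors independently given the same flip rates, and let $\lambda_v(j)$ be the probability that they differ in exactly $j$ positions of block $v$. For a word $y$ of weight $j$,

$$\mathbb E\,2^{m_v}\mu_v(\zeta_v+y)=\frac{\lambda_v(j)}{\kappa_j},\qquad\mathbb E\sqrt{\frac{\mu_v(\zeta_v+y)}{\mu_v(\zeta_v)}}=Z^j\le\theta^j.$$

Let $J$ be admissible and $\tau=\zeta+x$. On the event (15), inequality (14) gives

$$2^{m_J}\mu_J(\tau)\sqrt{\frac{\mu_{J^c}(\tau)}{\mu_{J^c}(\zeta)}}\ge\Xi^{-2|J|},\qquad 2^{m_{J^c}}\mu_{J^c}(\tau)\sqrt{\frac{\mu_J(\tau)}{\mu_J(\zeta)}}\ge M^{-\alpha-1}\,\Xi^{-2|J|}.$$

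Markov's inequality and the independence of the blocks now yield

$$\pi(\mathbf j)\le\prod_{v\in J}\Xi^2\frac{\lambda_v(j_v)}{\kappa_{j_v}}\prod_{v\notin J}\theta^{j_v},\tag{17}$$

$$\pi(\mathbf j)\le M^{\alpha+1}\prod_{v\in J}\Xi^2\theta^{j_v}\prod_{v\notin J}\frac{\lambda_v(j_v)}{\kappa_{j_v}}.\tag{18}$$

The factor $\Xi^2$ is paid only on $J$. This is what allows an exact result at fixed $B$.

Finally, light weights are rare under $\lambda_v$. By (13), both noise vectors satisfy $\mu_v\le2^{-m_v+\eta B/2}$, except with probability exponentially small in $B$. On this event the product of their probabilities is at most $2^{-m_v+\eta B/2}$ times its square root. The event therefore contributes at most $2^{\eta B/2}\kappa_j\theta^j$ to $\lambda_v(j)$. By (3), and because $\chi q=o(B)$,

$$2\sum_{j\text{ light}}\lambda_v(j)\le\varepsilon_1.\tag{19}$$

## IV. Equilibrium properties: the contour expansion

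We divide the sum in (16) according to the number of heavy blocks. A profile is *ferromagnetic* if at most $\beta n$ blocks are heavy, *paramagnetic* if at most $\beta n$ blocks are light, and *mixed* otherwise.

### A. The mixed case

Fix the set $J$ of heavy blocks, which is admissible. It owns the same fraction $\phi\in[\beta/2,1-\beta/2]$ of the special chords of both colours.

Insert (17) and (8), take absolute values, and sum over the weights using (9) and (10). The contribution of $J$ is at most

$$(2\Xi^2)^n\,2^k\;\mathbb E_s\prod_{v\notin J}\theta^{c_v(s)}\;\;\mathbb E_t\prod_{v\in J}\theta^{c_v(t)}.$$

In this range, $\sqrt\phi+\sqrt{1-\phi}\ge1+\frac12d^{-1/8}$. By Lemma 3(b), the sum over all $J$ is at most

$$(4\Xi^2)^n\,2^{-kd^{-1/8}/4}.$$

Since $k\ge2qn/d$ and $qd^{-9/8}\gg B^{2/3}$, this is exponentially small in $M$.

### B. The ferromagnetic case

A nonzero codeword determines a reduced set $s$ through (7). Let $Y$ be the set of its nonzero blocks outside $\mathcal B(s)$. A block outside $\mathcal B(s)$ has $a_v=0$, so it is nonzero exactly when $a'_v\ne0$. By Lemma 4, $X=s\cup Y$ is extended. It is also nonempty.

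Fix $s$, $Y$ and the set $J\subset Y\cup\mathcal B(s)$ of heavy blocks, with $|J|\le\beta n$. Apply (17) with the admissible set $J^+$.

First fix the words on the light blocks. By (F), the equation $\partial a'=\partial s$ then prescribes the boundaries of $a'_{J^-}$ and $a'_{J^+}$ separately.

The blue chords of $J^-$ form a forest, so $a'_{J^-}$ is determined. Since $a=\nabla s$ is also known, there is at most one choice of words on $J^-$. By (3), each of these blocks contributes at most $\theta^{\omega B}\le\varepsilon_1$.

For $J^+$, impose the prescribed boundary by averaging over $t$, as in (8). The number of choices with given weights is at most $\mathbb E_t\prod_{v\in J^+}|\Psi_{v,j_v}(s,t)|$. By (10) and Lemma 3(c), their total contribution is at most

$$(2\Xi^2)^{|J^+|}\,\mathbb E_t\prod_{v\in J^+}\theta^{c_v(t)}\le\bigl(2\Xi^2\,2^{-8\chi q}\bigr)^{|J^+|}\le\varepsilon_1^{|J^+|}.\tag{20}$$

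These bounds do not depend on the light words, which we now sum using (9).

* A light block in $\mathcal B(s)$ contributes at most $(1+\varepsilon)\theta^{c_v(s)}$.
* A light block in $Y$ contributes at most $\varepsilon$, because the zero word is excluded.
* A block outside $Y\cup\mathcal B(s)$ is zero and contributes 1.

The sum over $J$ is at most the left side of (12), and hence at most $(2\varepsilon)^{|X|}$. By (11), the nonzero ferromagnetic codewords contribute at most $M^{-2\alpha-2}$ in total.

### C. The paramagnetic case

Write (8) as a sum over reduced $t$ of an average over $s$. For each $v\notin\mathcal B(t)$, write

$$\Psi_{v,j_v}(s,t)=\kappa_{j_v}+\bigl(\Psi_{v,j_v}(s,\emptyset)-\kappa_{j_v}\bigr)$$

and expand the product. This gives $\mathcal N=\sum_{t,Y}\mathcal N_{t,Y}$, where $Y$ ranges over sets of blocks disjoint from $\mathcal B(t)$, and

$$\mathcal N_{t,Y}(\mathbf j)=\prod_{v\notin Y\cup\mathcal B(t)}\kappa_{j_v}\cdot\mathbb E_s\Bigl[(-1)^{s\cdot\partial t}\prod_{v\in Y}\bigl(\Psi_{v,j_v}(s,\emptyset)-\kappa_{j_v}\bigr)\prod_{v\in\mathcal B(t)}\Psi_{v,j_v}(s,t)\Bigr].$$

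The term with $t=Y=\emptyset$ is $\prod_v\kappa_{j_v}$. This is $2^{N-M}$ times the number of all words with profile $\mathbf j$, so it contributes at most the main term of (16).

We claim that every other term vanishes unless $X=t\cup Y$ is extended. The factor of block $v$ is a function of $(\nabla s)_v\in\mathbb F_2^{m_v}$, which we expand in characters. For $v\in Y$ the trivial character is absent, because the mean number of words of weight $j$ in a coset of $\ker A_v$ is exactly $\kappa_j$.

A product of these characters has the form $(-1)^{w\cdot\nabla s}=(-1)^{s\cdot\partial w}$. Here $w$ is a set of red chords that meets every block of $Y$ and no block outside $Y\cup\mathcal B(t)$. The average over $s$ vanishes unless $\partial w=\partial t$. Lemma 4 then proves the claim.

Now fix a nonempty extended $X=t\cup Y$, and fix the set $J$ of light blocks within $Y\cup\mathcal B(t)$. Since the profile is paramagnetic, $|J|\le\beta n$. Apply (18) with $J^+$.

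Bound the heavy factors uniformly in $s$ by (10), and the light factors by $\Psi_{v,j}(s,\emptyset)+\kappa_j$. Then sum $\pi(\mathbf j)|\mathcal N_{t,Y}(\mathbf j)|$ over the weights, allowing all weights outside $Y\cup\mathcal B(t)$. Apart from the prefactor $M^{\alpha+1}$, the contributions are as follows.

* A block outside $Y\cup\mathcal B(t)$ contributes $\sum_j\lambda_v(j)=1$.
* A heavy block contributes at most $\varepsilon$ if it is in $Y$, and at most $(1+\varepsilon)\theta^{c_v(t)}$ if it is in $\mathcal B(t)$.
* By (F), the bits of $\nabla s$ on the red chords of $J^-$ are independent and uniform. They are also independent of the bits on $J^+$. After averaging over $s$, each block of $J^-$ therefore contributes at most $2\sum_{j\text{ light}}\lambda_v(j)\le\varepsilon_1$, by (19).
* By (9) and (3), a block of $J^+$ contributes at most
$$\Xi^2\bigl[(1+\varepsilon)\theta^{c_v(s)}+(B+2)2^{-\eta B}\bigr]\le2\Xi^2\theta^{c_v(s)},$$
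where we used $c_v(s)\le2q=o(B)$. As in (20), averaging over $s$ gives at most $\varepsilon_1$ per block.

The sum over $J$ is again bounded by (12), now with $t$ in place of $s$. It is at most $M^{\alpha+1}(2\varepsilon)^{|X|}$. By (11), all nonempty $X$ together contribute at most $M^{-\alpha-1}$.

The three cases prove (16), and with it Theorem 2. ∎

## V. Finite-size effects

Let $V$ be the variance of $\imath_1$, and let $Q$ be the Gaussian tail function. Put $\sigma=0$ if the flip rate takes only the values 0 and $1/2$, as for the erasure channel. Put $\sigma=1/2$ otherwise.

**Corollary.** *Let $W$ be a BMS channel with finitely many outputs and $\rho<h<1-\rho$, and let $0<P<1$. For all large $M$, the construction of Theorem 1 has $P_e\le P$ at a message length*

$$N=M(1-h)-\sqrt{MV}\,Q^{-1}(P)+\sigma\log M-O(1).\tag{21}$$

*Any code of length $M$ with average error probability at most $P$ has at most $2^{N+O(1)}$ words.*

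*Proof.* Given the flip rates,

$$\#\{\tau:\mu(\tau)\ge2^{-y}\}=\mathbb E\bigl[2^{\imath}\,\mathbb 1\{\imath\le y\}\ \big|\ p_1,\dots,p_M\bigr]\le2^y.$$

If $\sigma=1/2$, some flip rate in $(0,1/2)$ occurs a linear number of times, except with exponentially small probability. The conditional law of $\imath$ then gives mass $O(M^{-1/2})$ to every unit interval, and the bound improves to $O(2^yM^{-1/2})$.

Let $u$ be an independent uniform variable on $[0,1]$. In both cases, up to an exponentially small term,

$$\mathrm{RCU}\le\Pr\bigl[\imath\ge M-N+\sigma\log M+\log u-O(1)\bigr].$$

Here $V>0$, because $0<h<1$. The Berry–Esseen theorem, applied for each $u$, bounds this probability by

$$Q\Bigl(\frac{M(1-h)+\sigma\log M-N}{\sqrt{MV}}\Bigr)+O(M^{-1/2}).$$

Together with (2), this gives $P_e\le P$ when the constant in (21) is large enough.

For the converse we use [12, Theorem 5]. For a symmetric discrete memoryless channel with $V>0$, it states that the logarithm of the largest code size equals the right side of (21) up to $O(1)$, with $\sigma=0$ for singular channels and $\sigma=1/2$ for the others. A BMS channel is singular exactly when its flip rate takes only the values 0 and $1/2$. ∎

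## VI. The sparse matrices and encoding costs

It remains to put (7) in MN form. Require one fixed red point to lie outside $s$. By (D1) the blue special chords form a connected graph, and we choose a rooted spanning tree of it.

The message $\xi$ consists of the other $k-1$ bits of $s$, and one bit $\xi_f$ for each of the $N-k+1$ blue chords outside the tree. The code is defined by the $M$ equations

$$
\begin{aligned}
a_f&=s_i+s_{i'}&&\text{for each red chord } f=\{i,i'\},\\
a'_f&=\xi_f&&\text{for each blue chord } f \text{ outside the tree},\\
\sum_{f\ni y}a'_f&=s_i+s_{i'}&&\text{for each non-root blue point } y \text{ with circle neighbours } i,i'.
\end{aligned}\tag{22}
$$

The equation at the root follows from the others, since $\partial a'$ and $\partial s$ both have even size.

The right sides of (22) define $C_s$. Its rows have weight at most 2 and its columns have weight at most $B+1$. The left sides, written in terms of $x$ through the matrices $T_v$, define $C_n$. Its rows have weight at most $B(B+1)$ and its columns have weight at most $3(B+1)$. So we may take $L=2B^2$.

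List the last group of equations from the leaves to the root. Each of them then determines the bit on the chord from $y$ to its parent. Thus (22) is a sparse unit triangular system in $(a,a')$, and $C_n$ is invertible. Encoding consists of solving this system and applying $T_v^{-1}$ in each block, which takes $O(M)$ additions. The image is $\mathcal C$, so $C_s$ has rank $N$.

For the dual code, write (7) as $a=Fa'$, where $F$ is the crossing matrix of the red and blue chords. Express a word $y$ blockwise as $y=A^{\mathsf T}w+(A')^{\mathsf T}w'$. Then $x\cdot y=a\cdot w+a'\cdot w'$, so $y\in\mathcal C^\perp$ exactly when $w'=F^{\mathsf T}w$. This is the same diagram with the colours exchanged.

In each block the map $y\mapsto w'$ has kernel $D^\perp$, which is good by Lemma 1. Moreover, $w'_i=\mathbf 1_i\cdot y$ for $i\le2q$, and $y=\mathbf 1_i$ gives $w=e_i$. So (6) holds for the dual too. Together with Lemmas 1 and 2 and Theorem 2, this proves Theorem 1. ∎

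The row weight 2 in $C_s$ cannot be lowered. If every row had at most one entry, eliminating the message would leave parity checks of weight at most $2L$. Such codes stay a fixed distance from the capacity of a binary symmetric channel with $0<p<1/2$ [21]. This agrees with the findings of [1] for $K=1$.

## VII. Summary

We have constructed deterministic MN codes of bounded connectivity that can be encoded in linear time. Under ML decoding they meet the random-coding union bound up to an inverse power of the length. The saturation of Shannon's bound, which [1] derived as a typical property of a random ensemble, holds here for every diagram with a spectral gap and logarithmic girth. The gap suppresses mixtures of the two phases, and the girth removes all small excitations of either phase.

The result has three limitations. First, the constant $L$ given by the proof is enormous, so the theorem says nothing about regular matrices of small weight. Second, we have no efficient decoder. Third, a shortest cycle of blue special chords gives a codeword of weight $O(\log M)$, so on a binary symmetric channel the error probability decays only polynomially. We do not know whether deterministic sparse matrices can also attain the optimal error exponent.

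## Appendix A: The local code

We prove Lemma 1 by showing that a uniformly random subspace $D$ of codimension $m$ between $U$ and $U^\perp$ is good with probability $1-o(1)$. The subspace $D^\perp$ is also uniform, so this suffices.

All asymptotics here are for $b\to\infty$ and are uniform in the other variables. We have $|U|=2^{o(b)}$, and every term of size $2^{-\Omega(b)}$ is smaller than $\frac\varepsilon2\theta^{2q}$.

**A counting bound.** Fix a subspace $D_0\subset U^\perp$. Let $X$ be uniform among the subspaces of a given dimension between $D_0$ and $U^\perp$. Suppose that a fixed set $S$ meets at most $n_S$ cosets of $D_0$. Then, with probability at least $1-2^{-9b}$, every set $S\cap(x+X)$ meets at most

$$2^{O(\sqrt b)}\bigl(1+n_S|X|/|U^\perp|\bigr)\tag{A1}$$

cosets of $D_0$.

To see this, fix $x$ and work modulo $D_0$. Given that some points lie in $X$, a point outside their span lies in $X$ with probability at most $|X|/|U^\perp|$. The $i$-th moment of the count is therefore at most $(2^i+n_S|X|/|U^\perp|)^i$. Take $i=\lceil\sqrt b\rceil$, apply Markov's inequality with the factor $2^{10\sqrt b}$, and sum over $x$.

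**Regular subspaces.** Put $\|w\|=\min(|w|,b-|w|)$, and define $\delta<1/4$ by $H_2(2\delta)=\rho/8$. Call a subspace $X$ between $U$ and $U^\perp$ *regular* if $X\setminus U$ contains no word with $\|w\|\le2\delta b$, and if

$$\#\{y\in x+X:|y|=j\}\le2^{o(b)}\Bigl(1+\binom bj|X|2^{-b}\Bigr)\qquad\text{for all }x,j.\tag{A2}$$

A uniform $X$ of codimension at least $\rho b/4$ is regular with probability $1-o(1)$. The first condition follows from a union bound, and the second from (A1) with $D_0=U$.

For regular $X$ and every $x$,

$$\sum_{w\in x+X,\ \|w\|\le\delta b}\theta^{\|w\|}\le(1+\theta^{\ell-2})^{2q}\,\theta^{\mathrm{odd}(x)}\le(1+\varepsilon/2)\,\theta^{\mathrm{odd}(x)}.\tag{A3}$$

Indeed, the words in the sum lie in one coset of $U$. Words of $U$ have weight at most $b/2$, so the words in the sum are either all close to zero or all close to the all-ones word. Complementing preserves the segment parities, so we may assume the former.

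The sum of $\theta^{|w|}$ over a coset of $U$ factorises over the segments. A segment of weight $i$ contributes $\theta^i+\theta^{\ell-i}$. This is at most $1+\theta^\ell$ for even $i$, and at most $\theta(1+\theta^{\ell-2})$ for odd $i$. Since $\mathrm{odd}(\cdot)$ is constant on $x+X$, this proves (A3).

**Proof of (4).** Let $D$ be regular. Words with $|y|\le\delta b$ are covered by (A3). By (A2) and (3), the remaining light words contribute at most $2^{o(b)}(\theta^{\delta b}+2^{-\eta b})$.

**Proof of (5).** For heavy $j$, let $\nu(y)=2^b\,\mathbb 1\{|y|=j\}/\binom bj$, and let $\hat\nu(w)=\mathbb E_y\,\nu(y)(-1)^{w\cdot y}$. We first show that

$$|\hat\nu(w)|\le\theta^{\|w\|}.\tag{A4}$$

Form $\|w\|$ disjoint pairs of coordinates, each with one coordinate inside the support of $w$ and one outside. Exchanging the entries of $y$ in the first pair where they differ is a sign-reversing involution. So $|\hat\nu(w)|$ is at most the probability that a uniform word of weight $j$ has equal entries in every pair.

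Expose the pairs in turn. By (3), each of the first $\min(\|w\|,\lceil\omega b/4\rceil)$ pairs has unequal entries with conditional probability at least $\omega^2/2$. There are at least $\omega\|w\|/2$ such pairs, which gives (A4).

Fix $u$, and for a subspace $X$ define

$$\Phi_X(x)=\mathbb E_{y\in x+X}\,\nu(y)(-1)^{u\cdot y}=\sum_{w\in u+X^\perp}\hat\nu(w)(-1)^{(w+u)\cdot x}.$$

The signed sum in (5) equals $\kappa_j\Phi_D(x)$. Let $\Phi^>_X$ be the part of this Fourier sum with $\|w\|>\delta b$.

If $D^\perp$ is regular, (A3) and (A4) bound the other part of $\Phi_D$ by $(1+\varepsilon/2)\theta^{\mathrm{odd}(u)}$. When $u=0$, that part is also at least $1-\varepsilon/2$, because $w=0$ contributes 1. It remains to show that $|\Phi^>_D|\le2^{-\Omega(b)}$ for all $x,u,j$.

Choose $\gamma>0$ with $5\gamma\le\eta$ and $\theta^{2\delta}\le2^{-4\gamma}$, and put $m'=\lfloor\gamma b\rfloor$. Generate $D$ in two steps. First choose a uniform $D'$ of codimension $m+m'$ between $U$ and $U^\perp$. Then choose a uniform $D$ between $D'$ and $U^\perp$.

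With probability $1-o(1)$, both $D'$ and its dual are regular. Fix such a $D'$. Since $\kappa_j2^{-m'}\ge1$, (A2) gives $|\Phi_{D'}|\le2^{o(b)}$. By (A3) and (A4), the same bound holds for $|\Phi^>_{D'}|$.

Now use Parseval's identity, (A2) for the dual of $D'$, and $\sum_w\hat\nu(w)^2=2^b/\binom bj$. They give

$$\mathbb E_x|\Phi^>_{D'}(x)|^2\le2^{o(b)}\bigl(\theta^{2\delta b}+2^{m'}/\kappa_j\bigr)\le2^{-4\gamma b+o(b)}.$$

So the set $S$ on which $|\Phi^>_{D'}|>2^{-\gamma b}$ is a union of cosets of $D'$ with density at most $2^{-2\gamma b+o(b)}$.

Apply (A1) with $D_0=D'$, and take a union bound over $u$ and $j$. With probability $1-o(1)$, every coset of $D$ contains at most $2^{o(b)}$ of these exceptional cosets.

Finally, $\Phi^>_D(x)$ is the average of $\Phi^>_{D'}$ over the $2^{m'}$ cosets of $D'$ in $x+D$. Hence $|\Phi^>_D|\le2^{-\gamma b}+2^{o(b)-m'}$. ∎

## Appendix B: Construction of the diagram

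We prove Lemma 2. For every prime $u\equiv1\pmod{4(d-1)}$, Lubotzky, Phillips and Sarnak [19] give an explicit $d$-regular graph on $k=u(u^2-1)/2$ vertices. Its second eigenvalue is at most $2\sqrt{d-1}$, and its girth is at least $2\log_{d-1}u$.

By the prime number theorem for progressions, we can choose $u$ with $qn\le dk/2\le2qn$. Choose integers $q_v\in[q,2q]$ with sum $dk/2$, and use a copy of this graph for the special chords of each colour.

Spread the endpoints of the other, *ordinary*, chords as evenly as possible, allowing repeated endpoints for the moment. Choose any alternating order on the circle, and any assignment of owners with the required counts. Points then have degree $O(d\ell)\le B$ in $\mathcal G$. All requirements now hold except the girth bound.

Call the edges between special chords and points *frozen*. They contain no cycle shorter than $G$. The remaining edges fall into seven classes. One class consists of the circle edges. For each colour there are three more: point to ordinary chord, block to ordinary chord, and block to special chord. Each class is bipartite and has $\Omega(M)$ edges.

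Suppose that a shortest cycle has length $l<G$, counting parallel edges as a cycle of length 2. It contains an edge $xy$ that is not frozen. Only $O(\sqrt M)$ edges lie within distance $G$ of $xy$. So we can choose an edge $x'y'$ of the same class at greater distance, with $x'$ on the same side as $x$. Replace the two edges by $xy'$ and $x'y$.

For circle edges, choose $x'y'$ so that the cyclic order is $x,y,\dots,y',x'$. Half of the circle edges have this orientation, and the result is again a single alternating circle. Every switch preserves the degrees, the ownership counts and (D1).

A new cycle may contain an old path between $\{x,y\}$ and $\{x',y'\}$, in which case it is longer than $G$. Otherwise it uses both new edges, an old path from $x$ to $y$, and an old path from $x'$ to $y'$. Each of these paths formed a cycle with a deleted edge, so the new cycle has length at least $2l$.

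The switch thus reduces the number of cycles of length $l$ and creates no shorter cycle. There are at most $O(M(B+1)^G)=O(M^{3/2})$ cycles of any length below $G$. After polynomially many switches, (D2) holds. We then order the chords of each block, with the special ones first. ∎

## Appendix C: Spin averages on the expander

We prove Lemma 3. By (D1), the number $e(S)$ of special chords inside a set $S$ of points of one colour satisfies

$$2e(S)\le d|S|^2/k+2\sqrt d\,|S|.\tag{C1}$$

For $|s|\le k/2$ this gives $\sum_vc_v(s)=d|s|-2e(s)\ge(d/2-2\sqrt d)|s|$, which proves (a).

Let $E_J$ be the set of special chords of the given colour owned by $J$. Suppose that $E_J$ contains $f$ disjoint forests with $e_0$ edges in total. On a forest, the bits of $\nabla s$ are independent and uniform. Hölder's inequality therefore gives

$$\mathbb E_s\prod_{v\in J}\theta^{c_v(s)}\le\Bigl(\frac{1+\theta^f}2\Bigr)^{e_0/f}.\tag{C2}$$

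For (b), consider any set of special chords whose spanning forest has $yk$ edges. Its components $S_i$ satisfy $\sum_i(|S_i|-1)=yk$, so $\sum_i|S_i|^2\le y^2k^2+3k$. By (C1), the set contains at most a fraction $y^2+3/\sqrt d$ of the $dk/2$ special chords.

Remove $f=\lceil\sqrt d\rceil$ spanning forests from $E_J$, one after another. Each has fewer than $k$ edges, so a fraction at least $\phi-2/\sqrt d$ of the special chords remains before each removal. Every forest thus has $y^2\ge\phi-5/\sqrt d$, and hence $y\ge\sqrt\phi-3d^{-1/4}$. Since $\log(1+\theta^f)\le d^{-1/4}$, inequality (C2) proves (b).

For (c), we have $q|J|\le|E_J|\le\beta dk$. By (C1), a subgraph of $E_J$ on $yk$ points has average degree at most

$$\min\{2\beta d/y,\ dy+2\sqrt d\}\le2d^{7/8}.$$

Repeatedly removing a point of least degree therefore splits $E_J$ into $f=\lfloor2d^{7/8}\rfloor$ forests. By (C2), the average is at most $2^{-|E_J|/(2f)}\le2^{-8\chi q|J|}$. ∎
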